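# Optimal-Decay Control Barrier Functions under Convex Input Constraints: Safety and Sharp Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal-decay control barrier functions (OD-CBFs) let a safety filter choose the rate $\omega$ in the inequality $\dot h\ge-\omega\alpha(h)$. For unconstrained inputs, Ong, Cohen, Molnar and Ames proved that this filter is feasible, locally Lipschitz and safe, and they left bounded inputs open. This paper treats one barrier constraint, locally Lipschitz data, and an arbitrary closed convex input set. The filter remains feasible and safe. It is locally Lipschitz where $h>0$ and locally $1/2$-Hölder up to the boundary. We then study when a better exponent holds for all systems whose desired controller obeys the input constraints. With at most two inputs, the filter is always locally Lipschitz. With more inputs, consider full-dimensional polyhedra, or sets defined by smooth convex inequalities with independent active gradients. For these, the Lipschitz guarantee holds exactly when no dihedral angle is obtuse in the metric of the cost, and otherwise $1/2$ is optimal. For a general convex set, an inequality between chords and normals characterizes the exponents valid for all cost weights. In dimension at least three, a box has the Lipschitz guarantee exactly for diagonal weights, and the $\ell^q$ ball, $1\le q<\infty$, has optimal exponent $\min\{1,q/2\}$.

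## I. Introduction

Control barrier functions (CBFs) [2] turn a state constraint into an affine inequality on the input, which a quadratic program (QP) enforces while staying close to a desired controller. The inequality involves a decay function, and a poor choice of this function can make the QP infeasible. The optimal-decay CBF-QP, studied for bounded inputs by Zeng et al. [3], multiplies the decay function by an additional decision variable. Ong et al. [1] showed that one condition on the boundary of the safe set makes this program feasible, its solution locally Lipschitz, and the safe set forward invariant. Their analysis uses an explicit solution that requires unconstrained inputs, and they identify this as the principal restriction of their results.

Later work has carried optimal decay to infinite families of constraints [4] and to matrix constraints [5]. With a compact convex input set, Hess et al. [6] proved pointwise feasibility and uniqueness of the optimizer. For the fixed-decay QP with box constraints and a diagonal weight, Autenrieb et al. [7] gave finite algorithms. They obtain Lipschitz continuity only on nondegenerate regions with a fixed active set, and note that it is not established globally.

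General results on parametric optimization do not settle the matter. Strict feasibility yields Hölder continuity, but Robinson's example [9] shows that it does not yield Lipschitz continuity. The usual sufficient conditions are rank conditions on all constraints active at the optimizer, including the barrier constraint; see the survey [8], which also proves Lipschitz continuity for strictly feasible scalar QPs. Lipschitz controllers can also be obtained by changing the program [10] or by softening the constraint [11].

In this paper, we keep the program of [1] and allow any closed convex input set. Theorem 1 extends the feasibility, invariance and stability results of [1] to this setting. We then ask for which input sets the Lipschitz guarantee of [1] survives for every system. Apart from trivial cases, the desired controller must obey the input constraints (Proposition 2). Under that assumption, Theorem 2 gives a condition on dihedral angles. In dimension at least three, this condition is necessary and sufficient for polyhedra and for piecewise smooth sets with independent active gradients. The Lipschitz result of [1] is its special case with no input inequalities. Theorem 3 treats arbitrary convex sets and determines the Hölder exponents that hold for all weights, and for each weight when the set has no corners. Finally, we evaluate these conditions on common actuator limits.

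## II. Preliminaries

**Notation:** We write $|\cdot|$ for the Euclidean norm and $|u|_\Gamma^2=u^\top\Gamma u$. A *weight* is a symmetric positive definite matrix $\Gamma$. The class $\mathcal K^e$ consists of the continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. The letter $K$ denotes positive constants that may change from line to line. The input set $\mathcal U\subseteq\mathbb R^m$ is nonempty, closed and convex, with normal cones
$$\mathcal N(u)=\{\nu:\langle\nu,v-u\rangle\le0\text{ for all }v\in\mathcal U\}.$$

**Forward invariance:** Consider the system and the set
$$\dot x=f(x)+g(x)u,\quad u\in\mathcal U,\qquad \mathcal C=\{x\in\mathbb R^{n_x}:h(x)\ge0\}.\tag{1}$$
Throughout, $f$, $g$, $\nabla h$, $\alpha\in\mathcal K^e$ and the desired controller $k_{\rm d}$ are locally Lipschitz. We call $k_{\rm d}$ *admissible* if it takes values in $\mathcal U$. Under a continuous feedback, $\mathcal C$ is *forward invariant* if every solution starting in $\mathcal C$ stays in $\mathcal C$ for as long as it exists.

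**OD-CBFs:** The following is the definition of [1] with $\mathcal U$ in place of $\mathbb R^m$.

**Definition 1** *(Optimal-Decay CBF):* The function $h$ is an **OD-CBF** for (1) if, for all $x\in\mathcal C$,
$$\sup_{u\in\mathcal U,\ \omega\ge0}\ L_fh(x)+L_gh(x)u+\omega\alpha(h(x))>0.$$

The supremum is infinite where $h>0$, so the definition is equivalent to
$$h(x)=0\implies L_fh(x)+L_gh(x)\bar u>0\ \text{ for some }\bar u\in\mathcal U.\tag{2}$$
Given a weight $\Gamma$ and constants $p>0$, $\theta_{\rm d}\ge0$, the filter is
$$
\begin{aligned}
(k(x),\theta(x))=\operatorname*{argmin}_{u\in\mathcal U,\ \omega\ge\theta_{\rm d}}\quad&\tfrac12|u-k_{\rm d}(x)|_\Gamma^2+\tfrac12p(\omega-\theta_{\rm d})^2\\
\text{s.t.}\quad&L_fh(x)+L_gh(x)u\ge-\omega\alpha(h(x)).
\end{aligned}\tag{3}
$$
We use the locally Lipschitz functions
$$a=L_fh+\theta_{\rm d}\alpha(h),\qquad b=(L_gh)^\top,\qquad c=\max\{\alpha(h),0\}/\sqrt p,$$
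and the open set
$$\mathcal D=\{x: h(x)>0,\ \text{ or }\ a(x)+\langle b(x),\bar u\rangle>0\text{ for some }\bar u\in\mathcal U\}.$$
By (2), $h$ is an OD-CBF exactly when $\mathcal C\subseteq\mathcal D$.

**Projected rays:** For $z,b\in\mathbb R^m$ and $\lambda\ge0$, let
$$\pi(z,b,\lambda)=\operatorname*{argmin}_{u\in\mathcal U}\ \tfrac12|u-z|_\Gamma^2-\lambda\langle b,u\rangle .$$
This is the projection of $z+\lambda\Gamma^{-1}b$ onto $\mathcal U$ in the norm $|\cdot|_\Gamma$, so $\pi$ is locally Lipschitz. A point $u\in\mathcal U$ equals $\pi(z,b,\lambda)$ if and only if
$$\nu:=\Gamma(z-u)+\lambda b\in\mathcal N(u).\tag{4}$$
For $\lambda\le\lambda'$, denote the corresponding pairs by $(u,\nu)$ and $(u',\nu')$, and put $d=u'-u$ and $\sigma=\lambda'-\lambda$. Since $\langle\nu',d\rangle\ge0\ge\langle\nu,d\rangle$, we have
$$\sigma b=\Gamma d+\nu'-\nu,\qquad \sigma\langle b,d\rangle=|d|_\Gamma^2+\langle\nu'-\nu,d\rangle\ge|d|_\Gamma^2.\tag{5}$$

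## III. Optimal-Decay CBFs with Input Constraints

### A. Feasibility and Continuity

We first reduce (3) to a scalar equation. The argument is standard Lagrangian duality, used for boxes and fixed decay in [7].

**Lemma 1.** *For $x\in\mathcal D$, the function*
$$\varphi_x(\lambda)=a(x)+\langle b(x),\pi(k_{\rm d}(x),b(x),\lambda)\rangle+c(x)^2\lambda$$
*admits a multiplier, meaning a $\lambda\ge0$ with $\varphi_x(\lambda)\ge0$ and $\lambda\varphi_x(\lambda)=0$. For any multiplier, the unique solution of (3) is*
$$k(x)=\pi(k_{\rm d}(x),b(x),\lambda),\qquad\theta(x)=\theta_{\rm d}+c(x)\lambda/\sqrt p.\tag{6}$$
*The multipliers are bounded on compact subsets of $\mathcal D$.*

*Proof.* Put $w=\sqrt p\,(\omega-\theta_{\rm d})$. If $h(x)\le0$, replacing a positive $w$ by $0$ preserves feasibility and lowers the cost. So in all cases (3) amounts to minimizing
$$J(u,w)=\tfrac12|u-k_{\rm d}|_\Gamma^2+\tfrac12w^2$$
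over $u\in\mathcal U$ and $w\ge0$, subject to $G(u,w):=a+\langle b,u\rangle+cw\ge0$.

The pair $(\pi(k_{\rm d},b,\lambda),c\lambda)$ minimizes $J-\lambda G$, and $G$ equals $\varphi_x(\lambda)$ there. If $\lambda$ is a multiplier, this pair is therefore feasible and optimal. Strict convexity gives uniqueness.

Since $x\in\mathcal D$, there are $\bar u\in\mathcal U$ and $\bar w\ge0$ with $G(\bar u,\bar w)>0$. Minimality and $J\ge0$ give
$$\lambda\varphi_x(\lambda)\ge\lambda G(\bar u,\bar w)-J(\bar u,\bar w).$$
Hence $\varphi_x(\lambda)>0$ for $\lambda>J(\bar u,\bar w)/G(\bar u,\bar w)$. Either $\varphi_x(0)\ge0$ or the continuous function $\varphi_x$ has a zero, so a multiplier exists. Every multiplier is at most this ratio, which stays bounded near $x$ for the same $(\bar u,\bar w)$. ∎

For $\mathcal U=\mathbb R^m$, the function $\varphi_x$ is affine and (6) is the closed form of [1]. The next lemma compares the controller at two states by moving along a single ray.

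**Lemma 2.** *Let $W\subset\mathcal D$ be compact. For $x_1,x_2\in W$ with multipliers $\lambda_1\le\lambda_2$, put*
$$u=\pi(k_{\rm d}(x_2),b(x_2),\lambda_1),\qquad d=k(x_2)-u,\qquad\sigma=\lambda_2-\lambda_1,\qquad\Delta=|x_1-x_2|.$$
*Then, with $K$ independent of $x_1,x_2$ and the multipliers,*
$$|u-k(x_1)|\le K\Delta,\qquad \langle b(x_2),d\rangle+c(x_2)^2\sigma\le K\Delta.\tag{7}$$

*Proof.* Let $\Lambda$ bound the multipliers on $W$. Both $\pi(k_{\rm d}(x),b(x),\lambda)$ and $\varphi_x(\lambda)$ are Lipschitz on $W\times[0,\Lambda]$. This gives the first bound. The second is trivial if $\sigma=0$. Otherwise $\lambda_2>0$, so $\varphi_{x_2}(\lambda_2)=0\le\varphi_{x_1}(\lambda_1)$. The left side of the second bound is then
$$\varphi_{x_2}(\lambda_2)-\varphi_{x_2}(\lambda_1)\le\varphi_{x_1}(\lambda_1)-\varphi_{x_2}(\lambda_1)\le K\Delta.\qquad∎$$

**Proposition 1.** *For each compact $W\subset\mathcal D$ there is $K$ such that, for distinct $x,y\in W$,*
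$$|k(x)-k(y)|\le\frac{K|x-y|}{c(x)+\sqrt{|x-y|}}.\tag{8}$$

*Proof.* Label the two points as in Lemma 2. By (5), $|d|_\Gamma^2\le\sigma\langle b(x_2),d\rangle$, and both summands in (7) are nonnegative. Since $\sigma$ is bounded, we get $|d|\le K\sqrt\Delta$. We also get
$$c(x_2)^2|d|_\Gamma^2\le c(x_2)^2\sigma\,\langle b(x_2),d\rangle\le K\Delta^2.$$
Together with the first bound in (7), these give
$$(c(x_2)+\sqrt\Delta)\,|k(x_1)-k(x_2)|\le K\Delta.$$
The same estimate holds with $c(x_1)$, because $c(x_1)\le c(x_2)+K\sqrt\Delta$ on $W$. ∎

Square-root estimates for projections onto moving convex sets are classical [12]. The term $c(x)$ in (8) is the contribution of optimal decay: where $h>0$, the variable $\omega$ acts like the slack variable of [11].

### B. Safety and Stability

**Theorem 1.** *Let $\mathcal U$ be nonempty, closed and convex, and let $h$ be an OD-CBF for (1). Then:*

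1. *Program (3) has the unique solution (6) on the neighborhood $\mathcal D$ of $\mathcal C$. The controller $k$ is locally $1/2$-Hölder on $\mathcal D$ and locally Lipschitz on $\{h>0\}$.*
2. *Closed-loop solutions exist from each point of $\mathcal D$, and $\mathcal C$ is forward invariant. A bounded maximal solution starting in $\mathcal C$ is defined for all $t\ge0$.*
3. *If $h(x(0))>0$, the solution is unique and satisfies $h(x(t))>0$ throughout.*
4. *If $\mathcal C$ is nonempty and compact and $\theta_{\rm d}>0$, then $\mathcal C$ is asymptotically stable.*

*Proof.* Part 1 follows from Lemma 1 and Proposition 1.

Solutions exist by Peano's theorem. Along any solution, $\dot h\ge-\theta\alpha(h)\ge0$ whenever $h\le0$. Thus $\min\{h,0\}$ is nondecreasing, which proves invariance. A bounded solution in $\mathcal C$ stays in a compact subset of $\mathcal D$, so it continues for all time. This proves part 2.

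On a compact time interval, $\theta$ is bounded along a solution in $\mathcal C$, and $\alpha(h)\le Kh$. Hence $\dot h\ge-Kh$, and an initially positive $h$ stays positive. The closed loop is locally Lipschitz on $\{h>0\}$, which proves part 3.

For part 4, take any $\varepsilon>0$ such that $B=\{x:\operatorname{dist}(x,\mathcal C)\le\varepsilon\}$ lies in $\mathcal D$. By compactness, there is $\delta>0$ with $h\le-\delta$ at distance exactly $\varepsilon$ from $\mathcal C$. A solution starting at distance less than $\varepsilon$ with $h>-\delta$ therefore never leaves $B$. This gives stability. If $\min\{h,0\}$ increased to a limit $h_\infty<0$ along such a solution, then $\dot h\ge-\theta_{\rm d}\alpha(h_\infty)>0$ for all time, which is impossible. So the limit is zero, and compactness of $B$ gives $\operatorname{dist}(x(t),\mathcal C)\to0$. ∎

Part 4 does not need the hypothesis of [1, Prop. 3] that $L_gh\neq0$ outside $\mathcal C$.

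### C. Square Input Set Example

The following example adapts the mechanism of Robinson's example [9] and of the nonuniqueness example in [8]. Let $\mathcal U=[-1,1]^2$, $\Gamma=I$, $k_{\rm d}\equiv(0,-2)$, $h=x_1$, and
$$\dot x_1=1-\min\{x_3,1\}+x_2u_1+u_2,\qquad\dot x_2=1,\qquad\dot x_3=2u_1.$$
The input $(0,1)$ verifies (2). Put $\delta=x_3-\theta_{\rm d}\alpha(x_1)$. For $|x_2|\le1$, $x_3\le1$ and $\lambda\in[0,1]$, the projected ray is $(\lambda x_2,-1)$, and $\varphi_x(\lambda)=-\delta+\lambda(x_2^2+c^2)$. In this region,
$$k(x)=\Big(\frac{x_2\delta}{x_2^2+c^2},\,-1\Big)\quad\text{if }0\le\delta\le x_2^2+c^2,$$
where the fraction is read as $0$ if its denominator vanishes.

The states $(0,s,0)$ and $(0,s,s^2)$ show that the exponent $1/2$ is attained. For small $x_1>0$ and $x_2=c$, the slope of the first component in $x_3$ is $1/(2c)$. So both terms in the denominator of (8) are sharp. Moreover, $x(t)=(0,t,\gamma t^2)$, $t\in[0,1]$, is a solution for every $\gamma\in[0,1]$. Uniqueness in Theorem 1 thus cannot be extended to the boundary in general.

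## IV. Regularity at the Boundary

We now identify input sets for which this loss of regularity cannot occur.

**Definition 2** *(Regular Pair):* Let $\beta\in[1/2,1]$. The pair $(\mathcal U,\Gamma)$ is **$\beta$-regular** if $k$ is locally $\beta$-Hölder on $\mathcal D$ for every state dimension, all $f,g,h,\alpha,p,\theta_{\rm d}$ as in Section II, and every admissible $k_{\rm d}$.

Every pair is $1/2$-regular by Proposition 1, and $1$-regularity is the Lipschitz guarantee. In this section, $\beta\in(1/2,1]$.

### A. Critical Sequences

The first step removes the dynamics from the question. Let $Z$ be either $\mathcal U$ or $\mathbb R^m$.

**Definition 3** *(Critical Sequence):* Consider a bounded sequence $(z_j,b_j,\lambda_j,\lambda_j')$ with $z_j\in Z$ and $0\le\lambda_j<\lambda_j'$. Define $u_j,u_j',\nu_j,\nu_j',d_j,\sigma_j$ as in (4) and (5). The sequence is **$\beta$-critical in $Z$** if $d_j\ne0$ and
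$$u_j,u_j'\to u_0,\qquad b_j\to b_0\notin\mathcal N(u_0),\qquad\langle b_j,d_j\rangle/|d_j|^{1/\beta}\to0 .$$

For such a sequence, (5) gives $|d_j|_\Gamma^2/\sigma_j=o(|d_j|)$, and hence
$$|d_j|/\sigma_j\to0.\tag{9}$$

**Lemma 3.** *If there is no $\beta$-critical sequence in $Z$, then $k$ is locally $\beta$-Hölder on $\mathcal D$ whenever $k_{\rm d}$ takes values in $Z$. If there is one, then there are an analytic system, a linear OD-CBF $h$, and a Lipschitz $k_{\rm d}$ with values in $Z$ such that, for all $\alpha,p,\theta_{\rm d}$, the restriction of $k$ to $\{h=0\}$ is not locally $\beta$-Hölder.*

*Proof.* Suppose $k$ is not $\beta$-Hölder on any neighborhood of $x_*\in\mathcal D$. By (8), $c(x_*)=0$. Hence $a(x_*)+\langle b(x_*),\bar u\rangle>0$ for some $\bar u\in\mathcal U$. Choose $x_{1j},x_{2j}\to x_*$, labeled as in Lemma 2, with
$$|k(x_{1j})-k(x_{2j})|/\Delta_j^\beta\to\infty.$$
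Let $z_j=k_{\rm d}(x_{2j})$ and $b_j=b(x_{2j})$, and let $\lambda_j\le\lambda_j'$ be the two multipliers.

The first bound in (7) gives $|d_j|/\Delta_j^\beta\to\infty$. In particular, $d_j\ne0$ and $\lambda_j<\lambda_j'$ for large $j$. The second bound gives $\langle b_j,d_j\rangle/|d_j|^{1/\beta}\to0$. By continuity, $u_j,u_j'\to u_0=k(x_*)$ and $b_j\to b_0=b(x_*)$. Since $\lambda_j'>0$, we have $\varphi_{x_{2j}}(\lambda_j')=0$, and in the limit $a(x_*)+\langle b_0,u_0\rangle=0$. Thus $\langle b_0,\bar u-u_0\rangle>0$, and the sequence is critical.

Conversely, take a critical sequence, with $z_j$ convergent after passing to a subsequence. Choose $\bar u\in\mathcal U$ with $\langle b_0,\bar u-u_0\rangle>0$. On states $x=(y,\xi,\eta,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, define $h=y$ and
$$\dot y=-\langle b_0,u_0\rangle+\rho\sin\xi+\langle b_0+\rho\sin\eta,u\rangle,\qquad\dot\xi=0,\quad\dot\eta=\dot\zeta=0,$$
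with the sine taken componentwise. Let $k_{\rm d}(x)$ be the projection of $\zeta$ onto $Z$. For small $\rho>0$, the input $\bar u$ makes $\dot y$ positive everywhere, so $h$ is an OD-CBF.

Using the arcsine, we obtain for large $j$ two states $x_j,x_j'\in\{h=0\}$ that differ only in $\xi$ and have a common limit. At both, $k_{\rm d}=z_j$ and $b=b_j$, while
$$a(x_j)=-\langle b_j,u_j\rangle,\qquad a(x_j')=-\langle b_j,u_j'\rangle.$$
Then $\lambda_j$ and $\lambda_j'$ are multipliers at these states, so $k(x_j')-k(x_j)=d_j$. But $|x_j'-x_j|\le2\langle b_j,d_j\rangle/\rho=o(|d_j|^{1/\beta})$ for large $j$. ∎

Thus $(\mathcal U,\Gamma)$ is $\beta$-regular exactly when there is no $\beta$-critical sequence in $\mathcal U$.

Two normalizations will be useful. An invertible change of inputs $u\mapsto Au+v$ sends $\Gamma$ to $A^{-\top}\Gamma A^{-1}$, multiplies $b$ and normal vectors by $A^{-\top}$, and preserves critical sequences. We may therefore take $\Gamma=I$ after transforming $\mathcal U$. If also $0\in\mathcal U$, projecting $z$ and $b$ onto the span of $\mathcal U$ changes neither $\pi$, nor $\langle b,d\rangle$, nor the condition $b_0\notin\mathcal N(u_0)$. So we may work in the affine hull of $\mathcal U$, with the restricted weight. **From now on, $\mathcal U$ has nonempty interior in $\mathbb R^m$.**

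The next result explains why Definition 2 requires an admissible desired controller.

**Proposition 2.** *Fix $\Gamma$ and $\beta\in(1/2,1]$. The controller is locally $\beta$-Hölder for all data, including inadmissible $k_{\rm d}$, if and only if $m=1$ or $\mathcal U=\mathbb R^m$.*

*Proof.* Take $\Gamma=I$ and apply Lemma 3 with $Z=\mathbb R^m$. In the two listed cases, $\langle b_j,d_j\rangle=|b_j||d_j|$. A critical sequence would then have $b_0=0\in\mathcal N(u_0)$, so none exists.

Otherwise, take an interior point $o$ and a nearest boundary point $u_0=o+rn$, with $|n|=1$. The closed ball of radius $r$ about $o$ lies in $\mathcal U$, so $n\in\mathcal N(u_0)$. Choose a unit vector $\tau\perp n$ and set
$$z=u_0+n,\qquad b=-n+\varepsilon\tau,\qquad\lambda=0,\qquad\lambda'=1.$$
Then $u=u_0$, and $u'$ is the projection of $u_0+\varepsilon\tau$. The latter point lies within $\varepsilon^2/(2r)$ of the ball. Hence $d=\varepsilon\tau+O(\varepsilon^2)$ and $\langle b,d\rangle=O(\varepsilon^2)$. Since $-n\notin\mathcal N(u_0)$, letting $\varepsilon\downarrow0$ gives a critical sequence. ∎

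Any desired controller can be made admissible by first projecting it onto $\mathcal U$, although this generally changes the filter.

To construct critical sequences in $\mathcal U$, we use the following quantity. For distinct $u,u'\in\mathcal U$ with $d=u'-u$, and for $\nu\in\mathcal N(u)$ and $\nu'\in\mathcal N(u')$, let
$$Q_\beta(d;\nu,\nu')=\frac{|\nu'-\nu|\,|d|^{1/\beta}}{\langle\nu'-\nu,d\rangle+|d|^2}.$$

**Lemma 4.** *Let $u_j\ne u_j'$ be points of $\mathcal U$ converging to $u_0$. Let $\nu_j\in\mathcal N(u_j)$ and $\nu_j'\in\mathcal N(u_j')$ be bounded, and put $e_j=\nu_j'-\nu_j$. Suppose that, for some $\lambda_0>0$,*
$$Q_\beta(d_j;\nu_j,\nu_j')\to\infty,\qquad e_j/|e_j|\to b_0\notin\mathcal N(u_0),\qquad u_0-\lambda_0\Gamma^{-1}b_0\in\operatorname{int}\mathcal U.$$
*Then $(\mathcal U,\Gamma)$ is not $\beta$-regular.*

*Proof.* Once $|d_j|\le1$, we have $Q_\beta\le|e_j|/|d_j|$. Thus $|d_j|/|e_j|\to0$. For a fixed $\mu>0$, define
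$$\sigma_j=\mu|e_j|,\qquad b_j=\frac{\Gamma d_j+\mu e_j}{\sigma_j},\qquad z_j=u_j+\Gamma^{-1}(\mu\nu_j-\lambda_0b_j).$$
Then $b_j\to b_0$. If $\mu$ is small enough, $z_j\in\mathcal U$ for all large $j$. By construction,
$$\Gamma(z_j-u_j)+\lambda_0b_j=\mu\nu_j,\qquad\Gamma(z_j-u_j')+(\lambda_0+\sigma_j)b_j=\mu\nu_j'.$$
By (4), $u_j$ and $u_j'$ are the points of the projected ray at $\lambda_0$ and $\lambda_0+\sigma_j$. Finally,
$$\langle b_j,d_j\rangle=\frac{|d_j|_\Gamma^2+\mu\langle e_j,d_j\rangle}{\mu|e_j|}\le\frac{K|d_j|^{1/\beta}}{Q_\beta(d_j;\nu_j,\nu_j')},$$
so the sequence is critical in $\mathcal U$. ∎

### B. Piecewise Smooth Input Sets

Suppose that
$$\mathcal U=\{u:\psi_i(u)\le0,\ i=1,\dots,M\},\tag{10}$$
where the $\psi_i:\mathbb R^m\to\mathbb R$ are convex, have locally Lipschitz gradients, and are all negative at some point $o$. Let $\mathcal I(u)=\{i:\psi_i(u)=0\}$. By Slater's condition, $\mathcal N(u)$ consists of the nonnegative combinations of the gradients $\nabla\psi_i(u)$, $i\in\mathcal I(u)$.

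**Definition 4** *(Non-Obtuse Input Set):* The description (10) is **non-obtuse for $\Gamma$** if
$$\nabla\psi_i(u)^\top\Gamma^{-1}\nabla\psi_l(u)\le0\quad\text{for all }u\in\mathcal U\text{ and distinct }i,l\in\mathcal I(u).\tag{11}$$

This says that boundary pieces meet at interior angles of at most $90^\circ$, measured in the inner product of the cost.

**Theorem 2.** *Let $\mathcal U$ be given by (10), and let $\Gamma$ be a weight.*

1. *If (11) holds, then $(\mathcal U,\Gamma)$ is $1$-regular.*
2. *Let $m\ge3$. Assume that the active gradients are linearly independent at every point of $\mathcal U$, or that the $\psi_i$ are affine and none is redundant. If (11) fails, then $(\mathcal U,\Gamma)$ is not $\beta$-regular for any $\beta>1/2$.*

The sign argument in part 1 is related to Cottle's theorem on monotone solutions of parametric linear complementarity problems [13]. For boxes, it reflects the fact, used in [7], that saturated actuators are never released along the projected ray.

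*Proof.* Condition (11) is preserved by changes of input coordinates, so take $\Gamma=I$.

*Part 1.* Suppose there is a $1$-critical sequence in $\mathcal U$. Let $\mathcal I=\mathcal I(u_0)$ and $n_i=\nabla\psi_i(u_0)$. For a combination $w=\sum_{\mathcal I}s_in_i$, write $w=w^+-w^-$, where $w^\pm=\sum_{\mathcal I}\max\{\pm s_i,0\}n_i$. By (11),
$$\langle w^+,w^-\rangle\le0.\tag{12}$$
If $w=0$, then (12) gives $w^+=w^-=0$. Since $\langle n_i,u_0-o\rangle>0$ for each $i\in\mathcal I$, all $s_i$ vanish. The $n_i$ are therefore linearly independent.

For large $j$, only constraints in $\mathcal I$ are active at $u_j$ and $u_j'$. Write
$$\nu_j=\sum_{\mathcal I}\mu_{ij}\nabla\psi_i(u_j),\qquad\nu_j'=\sum_{\mathcal I}\mu_{ij}'\nabla\psi_i(u_j'),$$
with nonnegative coefficients that vanish on inactive constraints. They are bounded, by independence. Pass to a subsequence on which $\mathcal A=\{i:\mu_{ij}>0\}$ is constant. Since the gradients are locally Lipschitz, (5) gives
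$$b_j=\sum_{\mathcal I}\frac{\mu_{ij}'-\mu_{ij}}{\sigma_j}\nabla\psi_i(u_j)+O(|d_j|/\sigma_j).$$
By (9) and independence, the coefficients converge. Hence
$$b_0=\sum_{\mathcal I}s_in_i,\qquad s_i\ge0\ \text{ for }i\notin\mathcal A.$$
If $\mathcal A$ is empty, then $b_0\in\mathcal N(u_0)$, a contradiction.

Otherwise $\nu_j\neq0$. Because $z_j\in\mathcal U$,
$$|\nu_j|=\operatorname{dist}(z_j+\lambda_jb_j,\mathcal U)\le\lambda_j|b_j|.$$
Thus $\lambda_j>0$, and along a subsequence $\nu_j/\lambda_j\to v=\sum_{\mathcal A}r_in_i$ with $r_i\ge0$. For $i\in\mathcal A$, the inclusion $z_j\in\mathcal U$ also gives
$$0\ge\langle\nabla\psi_i(u_j),z_j-u_j\rangle=\langle\nabla\psi_i(u_j),\nu_j-\lambda_jb_j\rangle.$$
Divide by $\lambda_j$ and pass to the limit. The vector $w=b_0-v$ then satisfies $\langle n_i,w\rangle\ge0$ for $i\in\mathcal A$. Its negative coefficients all have indices in $\mathcal A$, so (12) yields
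$$0\le\langle w^-,w\rangle\le-|w^-|^2.$$
Therefore $b_0=w^++v\in\mathcal N(u_0)$, again a contradiction.

*Part 2.* We first find a point $u_0$ at which exactly two constraints are active, with independent gradients of positive inner product.

Under the first assumption, start from a point and a pair violating (11). The active constraint functions form a submersion there. So there are arbitrarily close points at which this pair vanishes and all other constraints are negative. Any sufficiently close such point will do.

In the affine case, let $n_i=\nabla\psi_i$, and call two facets adjacent if they meet in dimension $m-2$. We recall a classical fact about acute-angled polyhedra (cf. [14]): if $\langle n_i,n_l\rangle\le0$ for adjacent facets, then this holds for all distinct facets. To see it, take $v$ in the relative interior of facet $l$, and choose $s>0$ with $\psi_i(v+sn_i)=0$. The point $v+sn_i$ satisfies the inequalities of all facets adjacent to facet $i$. These define facet $i$ within its hyperplane, so the point lies in $\mathcal U$. Hence $0\ge\psi_l(v+sn_i)=s\langle n_i,n_l\rangle$. Since (11) fails, some adjacent pair must have positive inner product. Take $u_0$ in the relative interior of their intersection.

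Label the two constraints $1$ and $2$, and scale them so that their gradients $n_1,n_2$ at $u_0$ are unit vectors. Let $\kappa=\langle n_1,n_2\rangle\in(0,1)$. Near $u_0$, the set $\{\psi_1=\psi_2=0\}$ is a manifold of dimension $m-2\ge1$ contained in $\mathcal U$. Choose points $u_j'\ne u_0$ on it converging to $u_0$, and set
$$u_j=u_0,\qquad\nu_j=\tfrac\kappa2n_1,\qquad\nu_j'=\nabla\psi_2(u_j').$$
Both constraints vanish at both points, so Taylor's formula gives $\langle e_j,d_j\rangle=O(|d_j|^2)$. Also $e_j\to e=n_2-\frac\kappa2n_1\neq0$. Hence $Q_\beta\ge|d_j|^{1/\beta-2}/K\to\infty$.

By independence, $e\notin\mathcal N(u_0)$. Moreover, $\langle n_1,e\rangle=\kappa/2$ and $\langle n_2,e\rangle=1-\kappa^2/2$ are positive, so $u_0-\lambda e\in\operatorname{int}\mathcal U$ for small $\lambda>0$. Lemma 4 completes the proof. ∎

### C. General Convex Input Sets

For a set with no description of the form (10), we compare chords and normals directly. A *corner* is a boundary point with more than one unit normal.

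**Definition 5** *(Twist Condition):* The set $\mathcal U$ satisfies **$(T_\beta)$** if, for every bounded set $B$, there is $L$ such that
$$|n'-n|\,|u'-u|^{1/\beta}\le L\big(\langle n'-n,u'-u\rangle+|u'-u|^2\big)$$
for all $u,u'\in B\cap\partial\mathcal U$ and all unit vectors $n\in\mathcal N(u)$, $n'\in\mathcal N(u')$.

The condition limits how far the normal can turn around a chord, compared with how far it turns along the chord. For $\beta=1$, it is a boundary analogue of the $\delta$-monotonicity studied by Kovalev [15].

We record three elementary facts.

*(a) Localization.* For unit normals, $Q_\beta\le2|d|^{1/\beta-2}$. So $(T_\beta)$ fails exactly when $Q_\beta(d_j;n_j,n_j')\to\infty$ along boundary points $u_j\neq u_j'$ with a common limit $u_0$.

*(b) Rescaling.* If $\mu,\mu'\in[1/R,R]$ with $R\ge1$, then
$$Q_\beta(d;n,n')\le R^2Q_\beta(d;\mu n,\mu'n').$$
Indeed, $|\mu'n'-\mu n|^2=(\mu'-\mu)^2+\mu\mu'|n'-n|^2$, and $\langle\mu'n'-\mu n,d\rangle\le R\langle n'-n,d\rangle$.

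*(c) Affine invariance.* Replacing $(d,n,n')$ by $(Ad,A^{-\top}n,A^{-\top}n')$ changes $Q_\beta$ by a bounded factor. By (b), invertible affine maps preserve $(T_\beta)$.

**Theorem 3.** *Let $\mathcal U$ be closed and convex with nonempty interior, and let $\beta\in(1/2,1]$. Then $(\mathcal U,\Gamma)$ is $\beta$-regular for every weight $\Gamma$ if and only if $(T_\beta)$ holds. If $\mathcal U$ has no corners and $(T_\beta)$ fails, then $(\mathcal U,\Gamma)$ is $\beta$-regular for no weight.*

*Proof.* *Sufficiency.* By (c), we may take $\Gamma=I$. Suppose there is a $\beta$-critical sequence in $\mathcal U$, and choose $\bar u\in\mathcal U$ with $\langle b_0,\bar u-u_0\rangle>0$. We omit the index $j$, which is taken large. For some $\eta>0$ independent of $j$,
$$\operatorname{dist}(b,\mathcal N(u'))\ge\frac{\langle b,\bar u-u'\rangle}{|\bar u-u'|}\ge\eta.$$

The function $\lambda\mapsto\operatorname{dist}(z+\lambda b,\mathcal U)$ is convex, nonnegative, and zero at $0$. It is therefore nondecreasing, and $\mu:=|\nu|\le\mu':=|\nu'|$. If $\mu=0$, then (5) gives $\sigma\eta\le|d|$, which (9) excludes. So we can write $\nu=\mu n$ and $\nu'=\mu'n'$ with unit normals. Then
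$$\sigma b-(\mu'-\mu)n'=d+\mu(n'-n),\qquad(\mu'-\mu)n'\in\mathcal N(u').$$
Hence $\sigma\eta\le|d|+\mu|n'-n|$, and (9) gives $\sigma\eta/2\le\mu|n'-n|$. From (5) and $\mu\le\mu'$, we also have
$$\sigma\langle b,d\rangle\ge|d|^2+\mu\langle n'-n,d\rangle.$$
Since $\mu$ is bounded, $(T_\beta)$ now yields
$$\tfrac12\sigma\eta|d|^{1/\beta}\le\mu L\big(\langle n'-n,d\rangle+|d|^2\big)\le K\sigma\langle b,d\rangle.$$
This contradicts criticality.

*Necessity.* Suppose $(T_\beta)$ fails, and take sequences as in (a). Let $\mathcal U$ contain the closed ball of radius $r$ about $o$. Then $\langle n_j,u_j-o\rangle\ge r$, so $\langle n_j,u_0-o\rangle\ge r/2$ for large $j$, and likewise for $n_j'$. Define
$$\nu_j=\frac{n_j}{\langle n_j,u_0-o\rangle},\qquad\nu_j'=\frac{n_j'}{\langle n_j',u_0-o\rangle}.$$
By (b), $Q_\beta(d_j;\nu_j,\nu_j')\to\infty$. Each $e_j=\nu_j'-\nu_j$ is orthogonal to $u_0-o$. Along a subsequence, $e_j/|e_j|$ thus converges to a unit vector $b_0\perp u_0-o$. The point $o+\frac r2b_0\in\mathcal U$ shows that $b_0\notin\mathcal N(u_0)$.

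Put $w=u_0-o+\frac r2b_0$, so that $\langle w,b_0\rangle=r/2$. The matrix
$$\Gamma^{-1}=I-b_0b_0^\top+\tfrac2r\,ww^\top$$
is positive definite and maps $b_0$ to $w$. Hence $u_0-\Gamma^{-1}b_0=o-\frac r2b_0$ is interior to $\mathcal U$, and Lemma 4 applies to this weight.

*Sets without corners.* Fix any weight and normalize it to $I$, using (c). Take sequences as in (a). Both $n_j$ and $n_j'$ converge to the unique unit normal $n_0$ at $u_0$. Since $n_j'-n_j\perp n_j'+n_j$, a subsequence of $(n_j'-n_j)/|n_j'-n_j|$ converges to a unit vector $\tau\perp n_0$. Set
$$\nu_j=n_j,\qquad\nu_j'=(1+|n_j'-n_j|)\,n_j'.$$
Then $Q_\beta\to\infty$ by (b), and $e_j/|e_j|\to b_0=(\tau+n_0)/\sqrt2\notin\mathcal N(u_0)$.

The ray $\{u_0-\lambda b_0:\lambda>0\}$ meets $\operatorname{int}\mathcal U$. Otherwise, separation would give a unit normal at $u_0$ with nonpositive inner product with $b_0$, whereas $\langle n_0,b_0\rangle>0$. Lemma 4 applies again. ∎

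**Proposition 3.** *If $m\le2$, then $\mathcal U$ satisfies $(T_1)$. In any dimension, if $\partial\mathcal U$ is locally of class $C^{1,\kappa}$ with $0<\kappa\le1$, then $\mathcal U$ satisfies $(T_{(1+\kappa)/2})$.*

*Proof.* For $m=1$, this follows from (a), since there are at most two boundary points. For $m\ge2$, near a boundary point and after a rotation, $\mathcal U$ is the epigraph of a Lipschitz convex function $F$ of $m-1$ variables. Its nonzero normals are the positive multiples of $(s,-1)$, $s\in\partial F(y)$. By (a) and (b), it suffices to bound
$$\frac{|e|\,|y'-y|^{1/\beta}}{\langle e,y'-y\rangle+|y'-y|^2},\qquad e\in\partial F(y')-\partial F(y),$$
for distinct $y,y'$ in a small ball. If $m=2$, monotonicity gives $\langle e,y'-y\rangle=|e||y'-y|$, so the ratio with $\beta=1$ is at most $1$.

Now let $\nabla F$ be $\kappa$-Hölder with constant $H$, and let $e\neq0$. Put $\rho=(|e|/(2H))^{1/\kappa}\le|y'-y|$. The convex function $\tilde F=F-\langle\nabla F(y),\cdot\rangle$ is minimal at $y$ and has gradient $e$ at $y'$. Thus
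$$\tilde F(y)\le\tilde F(y'-\rho e/|e|)\le\tilde F(y')-\rho|e|+H\rho^{1+\kappa}=\tilde F(y')-\tfrac12\rho|e|.$$
Convexity gives $\tilde F(y')-\tilde F(y)\le\langle e,y'-y\rangle$, so $|e|^{1+1/\kappa}\le K\langle e,y'-y\rangle$. The required bound follows from Young's inequality,
$$|e|\,|y'-y|^{2/(1+\kappa)}\le|e|^{1+1/\kappa}+|y'-y|^2.\qquad∎$$

**Remark 1.** Fixing $\omega=\theta_{\rm d}=1$ in (3) gives the standard CBF-QP. Lemmas 1–3 and Proposition 1 hold for it with the same proofs, on setting $c\equiv0$ and taking $\mathcal D$ to be the set where $a+\langle b,\bar u\rangle>0$ for some $\bar u\in\mathcal U$. Theorems 2 and 3 therefore apply to it as well. In particular, with locally Lipschitz data and an admissible $k_{\rm d}$, the box filter of [7] is locally Lipschitz on that whole set, across all changes of active constraints.

## V. Application to Actuator Limits

Call the largest $\beta\in[1/2,1]$ for which $(\mathcal U,\Gamma)$ is $\beta$-regular its *optimal exponent*. As in Definition 2, this refers to admissible desired controllers.

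**Corollary 1.** *The optimal exponents of the following input sets are as listed.*

| Input set | Weight | Optimal exponent |
|---|---|---|
| Any closed convex set, $m\le2$ | any | $1$ |
| Product of ellipsoids and compact intervals | block diagonal, matching the factors | $1$ |
| Compact box, $m\ge3$ | diagonal | $1$ |
| Compact box, $m\ge3$ | not diagonal | $1/2$ |
| Cap $\{u:\lvert u\rvert\le1,\ u_m\ge s\}$, $-1<s<1$, $m\ge3$ | $I$ | $1$ if $s\ge0$, and $1/2$ if $s<0$ |
| $\ell^q$ ball, $1\le q<\infty$, $m\ge3$ | any | $\min\{1,q/2\}$ |

*Proof.* The first row follows from Theorem 3 and Proposition 3.

The next four rows follow from Theorem 2. In a product, each factor is given by one convex quadratic inequality, and gradients from different factors are orthogonal for $\Gamma^{-1}$. For a box, (11) requires $\pm(\Gamma^{-1})_{il}\le0$ for $i\ne l$, which means that $\Gamma$ is diagonal. On the rim of the cap, the two unit normals are independent and have inner product $-s$.

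For $q=1$, the facet normals are the vectors in $\{\pm1\}^m$, and any two non-opposite facets meet. Condition (11) would make the $2^{m-1}$ normals with first entry $1$ pairwise orthogonal for $\Gamma^{-1}$. This is impossible because $2^{m-1}>m$, so Theorem 2 gives the exponent $1/2$.

For $1<q<\infty$, the boundary is of class $C^{1,\min\{1,q-1\}}$. Proposition 3 and Theorem 3 give regularity with the stated exponent. It remains to disprove $(T_\beta)$ for $1<q<2$ and $\beta>q/2$. For small $\varepsilon>0$, let $s=\varepsilon^{q/2}$ and
$$u=(r,\,r+s,\,-\varepsilon,\,0,\dots,0),\qquad u'=(r+s,\,r,\,\varepsilon,\,0,\dots,0),$$
where $r>0$ places both points on the unit $\ell^q$ sphere. Then $r\to2^{-1/q}$ as $\varepsilon\to0$. The normals $\nu,\nu'$ with entries $\operatorname{sign}(u_i)|u_i|^{q-1}$ and $\operatorname{sign}(u_i')|u_i'|^{q-1}$ have a common length, which tends to a positive limit. Moreover,
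$$|\nu'-\nu|\ge2\varepsilon^{q-1},\qquad|d|\ge\varepsilon^{q/2},\qquad\langle\nu'-\nu,d\rangle+|d|^2=O(\varepsilon^q).$$
For the unit normals, this gives $Q_\beta\ge\varepsilon^{q/(2\beta)-1}/K\to\infty$. The ball has no corners, so Theorem 3 excludes $\beta$-regularity for every weight. ∎

The planar satellite model of [1] has two inputs and $k_{\rm d}=0$. Its filter therefore remains locally Lipschitz on $\mathcal D$ under any closed convex thrust constraint that allows zero thrust. Whether the available thrust satisfies (2) must still be checked. For a vehicle with three inputs, the shape of the thrust set and the weight both matter.

## VI. Conclusion

The feasibility, safety and stability guarantees of OD-CBFs extend to every closed convex input set, and so does local Lipschitz continuity where $h>0$. At the boundary, the regularity guaranteed for admissible desired controllers is determined by the input set and the weight. Theorem 2 expresses it through dihedral angles, and Theorem 3 through the twist condition.

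The results concern one barrier constraint and a state-independent input set. The negative statements are worst-case over systems, so a particular system may behave better. For a fixed weight and a set with corners not covered by Theorem 2, the twist condition is only shown to be sufficient, and the exact criterion we have is the sequential one of Lemma 3.
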